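\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Short Proof of Equilibrium-Independent Local Stability
for Lossy Distribution Systems with Angle Droop Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverters in a distribution system have to remain stable for many different
setpoints, and the resistance of the lines makes this hard to certify. For angle
droop control at fixed voltage magnitudes, Cui and Zhang showed that one matrix
inequality on the damping coefficients makes every setpoint in a prescribed range
of angle differences locally exponentially stable. Their proof writes the network
as an interconnection of passive subsystems.

This paper derives their theorem from a scalar bound on the slope of the power
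flow in a line and Gershgorin's theorem. The proof takes a few lines and uses only
the diagonal entries of the matrix inequality, so the hypothesis weakens to one
explicit inequality per bus. Under this hypothesis, the same slope bound shows
that the largest angle error decreases throughout the region proposed by Cui and
Zhang. For setpoints in the interior of the range, it also gives an invariant box
of initial states that converge exponentially.
\end{abstract}

\section{Introduction}

Solar panels, batteries and other distributed resources are connected to the grid
through inverters, whose setpoints move as generation and demand change. An
operator would like to choose the damping of each inverter once, and to know that
all setpoints in the operating range are stable. The lines of a distribution
system have substantial resistance, and the energy functions of lossless networks
do not carry over to this setting in general~\cite{chiang}.

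We consider the angle droop model of Zhang and Xie~\cite{zhangxie} at fixed
voltage magnitudes. For this model, Cui and Zhang~\cite[Theorem~1]{cuizhang} found
a linear matrix inequality (LMI) on the damping coefficients that gives local
exponential stability for a whole set of equilibria. The size of the set is
controlled by a parameter $\alpha_l>0$ on each line. Their proof builds on
equilibrium-independent passivity~\cite{hines,arcak}. It gives each line two
auxiliary outputs, establishes strict passivity of the lines and buses, combines
the storage functions through an interconnection matrix, and removes the line
variables by a Schur complement. We know of no other proof of the theorem.

A separate line of work studies lossy networks through their linearization,
going back at least to Skar~\cite{skar}. The power flow Jacobian is the Laplacian
of a weighted directed graph. When its weights are nonnegative, Gershgorin's
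theorem places its spectrum in the closed right half-plane. This argument is used
by Balestra et al.~\cite[Lemma~1]{balestra}, Gholami and
Sun~\cite[Proposition~1]{gholami} and Delabays et al.~\cite{delabays}, and it is
the closest precedent for ours. It accounts for the theorem of Cui and Zhang when
$\alpha_l\le1$ on every lossy line. For larger $\alpha_l$, their theorem allows
negative weights.

This paper shows that the same classical argument proves the entire theorem. The
new observation is that the diagonal entries of the LMI already compensate for all
negative weights, for every choice of the $\alpha_l$. Checking this takes two
applications of the arithmetic--geometric mean inequality. No subsystems, storage
functions or Schur complements are needed, and the off-diagonal entries of the LMI
can be dropped from the hypothesis. The complete proof is in
Section~\ref{sec:proof}. The later sections apply it to the choice of damping and
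to the stability regions of~\cite[Theorem~2]{cuizhang}.

\section{Model and Problem Formulation}

\subsection{Angle Droop Control with Lossy Lines}

The network has $n$ buses and $m$ lines, in any topology. A line $l=\{k,j\}$ has
conductance $g_l\ge0$ and susceptance $b_l>0$. All voltage magnitudes equal one.
The state is the vector of phase angles $\bm\delta\in\mathbb R^n$, and we write
$\delta_{kj}=\delta_k-\delta_j$. Bus $k$ sends the active power
$f_l(\delta_{kj})$ into line $l$, where
\begin{equation}
 f_l(u)=g_l(1-\cos u)+b_l\sin u .
\end{equation}
Given a setpoint $\bm\delta^*$, time constants $\tau_k>0$ and damping
coefficients $d_k$, the angles obey
\begin{equation}\label{eq:dyn}
 \tau_k\dot\delta_k=-d_k(\delta_k-\delta_k^*)
 -\sum_{l\ni k}\bigl(f_l(\delta_{kj})-f_l(\delta_{kj}^*)\bigr).
\end{equation}
In a sum over $l\ni k$, the index $j$ always denotes the other end of $l$. The
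setpoint $\bm\delta^*$ is an equilibrium of~\eqref{eq:dyn}.\footnote{This is the
closed loop analyzed in Section~III and the Appendix of~\cite{cuizhang}. Read
literally, equation~(3) there assigns $-f_l(\delta_{kj})$ instead of
$f_l(\delta_{jk})$ to the end $j>k$. Our proof of Theorem~\ref{thm:main} covers
that reading too, with $w_{jk}=w_{kj}$.}

\subsection{The Range of Setpoints and the Damping Condition}

Choose any $\alpha_l>0$ for each line. Define $\rho_l$ and
$\theta_l\in(0,\pi/2]$ by
\begin{equation}\label{eq:theta}
 \rho_l=\sqrt{g_l^2+\alpha_l^2b_l^2},\quad
 \cos\theta_l=\frac{g_l}{\rho_l},\quad
 \sin\theta_l=\frac{\alpha_lb_l}{\rho_l}.
\end{equation}
Thus $\theta_l=\arctan(\alpha_lb_l/g_l)$, with $\theta_l=\pi/2$ for a lossless
line. The setpoints of interest form the closed set
\[
 \mathcal S=\{\bm\delta:\ |\delta_{kj}|\le\theta_l
 \text{ for every line } l=\{k,j\}\}.
\]

The condition of Cui and Zhang involves two matrices, defined
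in~\cite[Sections~III and~IV]{cuizhang}. For each line $l=\{k,j\}$, the matrix
$\bm\Psi\in\mathbb R^{n\times2m}$ has two columns equal to
$-\alpha_l(\bm e_k+\bm e_j)$, where $\bm e_k$ is the $k$th standard basis vector.
The diagonal matrix $\hat{\bm\epsilon}_{\mathcal L}\in\mathbb R^{2m\times2m}$ has
$2\alpha_l/\rho_l$ in the two corresponding positions. The condition is
\begin{equation}\label{eq:lmi}
 \diag(\bm d)\succ\bm Q:=\tfrac14\bm\Psi\hat{\bm\epsilon}_{\mathcal L}^{-1}\bm\Psi^\top .
\end{equation}
Multiplying out gives
\begin{equation}\label{eq:Q}
 \bm Q=\sum_{l=\{k,j\}}\frac{\alpha_l\rho_l}{4}
 (\bm e_k+\bm e_j)(\bm e_k+\bm e_j)^\top .
\end{equation}
A positive definite matrix has positive diagonal entries, so \eqref{eq:lmi}
implies
\begin{equation}\label{eq:bus}
 d_k>\sum_{l\ni k}\frac{\alpha_l\rho_l}{4}\qquad\text{for every bus }k.
\end{equation}
Our goal is to prove stability from \eqref{eq:bus} alone.

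\section{Bus-by-Bus Stability Certification}\label{sec:proof}

\subsection{The Slope of a Lossy Line}

The power sent into a lossy line can decrease when the angle at the sending bus
increases. The following lemma limits how fast it can do so.

\begin{lemma}[Slope of Lossy Lines]\label{lem:slope}
If $|u|\le\theta_l$, then
\[
 f_l'(u)\ \ge\ -\frac{(\alpha_l-1)g_lb_l}{\rho_l}\ \ge\ -\frac{\alpha_l\rho_l}{8}.
\]
\end{lemma}

\begin{proof}
Since $|u|\le\theta_l\le\pi/2$,
\[
 f_l'(u)=b_l\cos u+g_l\sin u\ge b_l\cos\theta_l-g_l\sin\theta_l .
\]
By \eqref{eq:theta}, this is the first inequality. For the second, use
$\alpha_l-1\le\alpha_l^2/4$ and then $2\alpha_lg_lb_l\le\rho_l^2$ to get
\[
 (\alpha_l-1)g_lb_l\le\frac{\alpha_l^2g_lb_l}{4}\le\frac{\alpha_l\rho_l^2}{8}.
 \qedhere
\]
\end{proof}

\subsection{Stability of the Network}

We use two textbook facts. Gershgorin's theorem says that each eigenvalue
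$\lambda$ of a square matrix $\bm A$ satisfies
$|\lambda-A_{kk}|\le\sum_{j\ne k}|A_{kj}|$ for some
$k$~\cite[Theorem~6.1.1]{horn}. Lyapunov's indirect method says that an
equilibrium of a smooth system is locally exponentially stable if all eigenvalues
of its linearization have negative real part~\cite[Corollary~4.3]{khalil}.

\begin{thm}[Local Exponential Stability]\label{thm:main}
If \eqref{eq:bus} holds, and in particular if the LMI \eqref{eq:lmi} holds, then
every setpoint $\bm\delta^*\in\mathcal S$ is a locally exponentially stable
equilibrium of~\eqref{eq:dyn}.
\end{thm}

\begin{proof}
Put $w_{kj}=f_l'(\delta_{kj}^*)$. The linearization of \eqref{eq:dyn} at
$\bm\delta^*$ is
\[
 \tau_k\dot x_k=-\Bigl(d_k+\sum_{l\ni k}w_{kj}\Bigr)x_k+\sum_{l\ni k}w_{kj}x_j .
\]
Lemma~\ref{lem:slope} gives
$|w_{kj}|-w_{kj}=\max\{0,-2w_{kj}\}\le\alpha_l\rho_l/4$. By Gershgorin's theorem,
for each eigenvalue $\lambda$ there is a bus $k$ with
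\begin{align*}
 \tau_k\operatorname{Re}\lambda
 &\le-d_k+\sum_{l\ni k}\bigl(|w_{kj}|-w_{kj}\bigr)\\
 &\le-d_k+\sum_{l\ni k}\frac{\alpha_l\rho_l}{4}<0 .
\end{align*}
Lyapunov's indirect method completes the proof.
\end{proof}

This proves \cite[Theorem~1]{cuizhang} in full, including lossless lines and
setpoints on the boundary of $\mathcal S$.

\section{Controller Design from the Slopes of Lines}

\subsection{Choosing the Damping Coefficients}

Condition \eqref{eq:bus} lets each bus choose its damping from the data of its own
lines, with no semidefinite program to solve. It can be weakened further, because
the second inequality in Lemma~\ref{lem:slope} only served to match the
LMI. Using the first inequality instead, the same proof gives
Theorem~\ref{thm:main} under the condition
\begin{equation}\label{eq:weak}
 \sigma:=\min_k\frac1{\tau_k}\Bigl(d_k-2\sum_{l\ni k}\eta_l\Bigr)>0,
\end{equation}
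where
\[
 \eta_l:=\max\Bigl\{0,\frac{(\alpha_l-1)g_lb_l}{\rho_l}\Bigr\}
 \le\frac{\alpha_l\rho_l}{8}.
\]
If all $\alpha_l\le1$, any positive damping satisfies \eqref{eq:weak}. This is the
known case of nonnegative weights. For all $\alpha_l$ we have $\eta_l\le g_l$,
since $\rho_l\ge\alpha_lb_l$. Hence the damping required by \eqref{eq:weak} stays
bounded as $\alpha_l\to\infty$, whereas the damping required by \eqref{eq:lmi}
grows at least quadratically.

\subsection{Stability Regions}

For a setpoint $\bm\delta^*\in\mathcal S$, the region proposed
in~\cite[Theorem~2]{cuizhang} is
\[
 \mathcal R=\{\bm\delta:\ |\delta_{kj}+\delta_{kj}^*|\le2\theta_l
 \text{ for every line } l=\{k,j\}\}.
\]
It is obtained there as a set on which a quadratic Lyapunov function decreases. We
obtain the same set using the largest angle error as the Lyapunov function.
Functions of this kind are standard for oscillator networks~\cite{dorfler} and in
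contraction theory~\cite{davydov}.

\begin{thm}[Decay of the Largest Angle Error]\label{thm:region}
Let $\bm\delta^*\in\mathcal S$ and assume \eqref{eq:weak}, which follows from
either \eqref{eq:lmi} or \eqref{eq:bus}. Put $V=\max_k|\delta_k-\delta_k^*|$.
\begin{enumerate}
\item[(a)] Whenever a solution of \eqref{eq:dyn} is in $\mathcal R$, the right
derivative of $V$ along it is at most $-\sigma V$.
\item[(b)] Suppose that margins $\beta_l>0$ satisfy
$|\delta_{kj}^*|+\beta_l/2\le\theta_l$ on all lines. Then $\mathcal R$ contains
every state with $|\delta_{kj}-\delta_{kj}^*|\le\beta_l$ on all lines. Moreover,
if $V(0)\le\frac12\min_l\beta_l$, then $V(t)\le e^{-\sigma t}V(0)$ for all
$t\ge0$.
\end{enumerate}
\end{thm}

For $\beta_l<\pi-2|\delta_{kj}^*|$, the condition in (b) is equivalent to the
tuning rule $\alpha_l\ge(g_l/b_l)\tan(|\delta_{kj}^*|+\beta_l/2)$
of~\cite{cuizhang}.

\begin{proof}
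(a) Write $\bm x=\bm\delta-\bm\delta^*$. The function $V$ is the maximum of the
$2n$ smooth functions $sx_k$ with $s=\pm1$. It therefore suffices to show that
$s\dot x_k\le-\sigma V$ whenever $sx_k=V$. For a line $l=\{k,j\}$ at such a bus,
set
\[
 c_l=\frac{\delta_{kj}+\delta_{kj}^*}{2},\qquad
 h_l=\frac{x_k-x_j}{2}=c_l-\delta_{kj}^* .
\]
The sum-to-product formulas give
\[
 f_l(\delta_{kj})-f_l(\delta_{kj}^*)=2f_l'(c_l)\sin h_l .
\]
On $\mathcal R$ we have $|c_l|\le\theta_l$. Hence $|h_l|\le2\theta_l\le\pi$, and
$f_l'(c_l)\ge-\eta_l$ by Lemma~\ref{lem:slope}. Also $0\le sh_l\le V$, because
$sx_k=V\ge|x_j|$. It follows that $0\le\sin(sh_l)\le V$, and so
\begin{align*}
 \tau_ks\dot x_k&=-d_kV-2\sum_{l\ni k}f_l'(c_l)\sin(sh_l)\\
 &\le-\Bigl(d_k-2\sum_{l\ni k}\eta_l\Bigr)V\le-\tau_k\sigma V .
\end{align*}

(b) If $|\delta_{kj}-\delta_{kj}^*|\le\beta_l$, then
$|\delta_{kj}+\delta_{kj}^*|\le2|\delta_{kj}^*|+\beta_l\le2\theta_l$. This proves
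the first claim, and shows that $\mathcal R$ contains the box
$V\le r:=\frac12\min_l\beta_l$. If $V(0)<r$, then (a) gives
$V(t)\le e^{-\sigma t}V(0)<r$ for as long as the solution stays in the box, so it
never leaves. The case $V(0)=r$ follows by continuous dependence on the initial
state, since the vector field is globally Lipschitz.
\end{proof}

\section{Case Study}

\subsection{Comparison of the Damping Conditions}

Suppose that every bus has $\Delta$ lines and the same damping $d$, and that
$g_l=b_l=1$ and $\alpha_l=\alpha$ on all lines. By \eqref{eq:Q}, the matrix
$\bm Q$ is nonnegative and all its row sums equal
$\Delta\alpha\sqrt{1+\alpha^2}/2$, which is therefore its largest eigenvalue. The
three sufficient conditions give the following thresholds for $d/\Delta$, rounded
to two decimals.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\alpha$ & $\theta_l$ & LMI \eqref{eq:lmi} & \eqref{eq:bus} & \eqref{eq:weak}\\
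\hline
1 & $45.0^\circ$ & 0.71 & 0.35 & 0\\
2 & $63.4^\circ$ & 2.24 & 1.12 & 0.89\\
4 & $76.0^\circ$ & 8.25 & 4.12 & 1.46\\
\hline
\end{tabular}
\end{center}
In particular, \eqref{eq:bus} is strictly weaker than the LMI.

\subsection{A Trajectory That Leaves the Region}

Theorem~\ref{thm:region} asserts decrease on all of $\mathcal R$, but convergence
only from a box. Convergence from all of $\mathcal R$ can fail, even under
\eqref{eq:lmi}. Take a path of three buses with $g_l=0$, $b_l=1$, $\alpha_l=1/4$,
$\tau_k=1$, $d_k=1/12$ and $\bm\delta^*=\bm0$. The LMI holds because $\bm Q$ is
positive semidefinite with trace $1/16$. In terms of $u=\delta_{12}$ and
$v=\delta_{23}$, the region $\mathcal R$ is given by $|u|,|v|\le\pi$, and
\begin{align*}
 \dot u&=-u/12-2\sin u+\sin v,\\
 \dot v&=-v/12-2\sin v+\sin u .
\end{align*}

Consider the closed set $\mathcal K=\{3u+v\ge7\pi/2,\ |v|\le\pi/2\}$. The vector
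field points strictly inward across the sides $v=\pm\pi/2$. On the remaining side,
$u=\pi+\phi$ and $v=\pi/2-3\phi$ with $0\le\phi\le\pi/3$. There
$5\sin\phi\ge3\phi$ and $\cos3\phi\ge1-3\phi$, so
\[
 3\dot u+\dot v=5\sin\phi+\cos3\phi-\frac{7\pi}{24}\ge1-\frac{7\pi}{24}>0 .
\]
Thus $\mathcal K$ is forward invariant. It excludes the origin and contains
$(u,v)=(\pi,\pi/2)$. A solution with these initial angle differences starts in
$\mathcal R$ and does not converge to the setpoint.

\section{Conclusion}

For angle droop control at fixed voltage magnitudes, the local stability theorem
of Cui and Zhang follows from the bound $f_l'\ge-\alpha_l\rho_l/8$ on
$[-\theta_l,\theta_l]$ and Gershgorin's theorem. Only the diagonal of their matrix
inequality is needed, so the damping can be chosen one bus at a time. Under this
condition the largest angle error decreases on their whole region, and each
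setpoint in the interior of $\mathcal S$ attracts an explicit box of initial
states.

\end{document}
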